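\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bK}{\bar{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{hyp}{Hypothesis}

\title{\LARGE\bf Input-Output Selection for Partial Pole Placement in Structured Systems: Conditionally Optimal Approximation Exponents 1/4 and 1/3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
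In a structured system with $n$ states and a complete feedback pattern, the cheapest set of inputs and outputs that removes all structurally fixed modes can be approximated within $O(\log n)$. We ask what happens when only some of the poles have to be placed. For arbitrary state, input and output patterns and nonnegative costs, we give deterministic polynomial time algorithms with ratio $O(\log n+\kappa^{1/4})$ for leaving at most $\kappa$ fixed modes at minimum cost, and ratio $O(n^{1/3})$ for maximizing the number of assignable poles within a budget. More generally, $n^{a}$ times the budget buys an $\Omega(n^{-a'})$ fraction of the optimal number of poles whenever $a,a'\geqslant0$ and $4a+3a'\geqslant1$. We prove that no polynomial time algorithm achieves this when $4a+3a'<1$, unless 3-SAT with $N$ clauses has a randomized $2^{O(N^{1-\delta})}$ time algorithm for some $\delta>0$. Under this hypothesis the exponents $1/4$ and $1/3$ are therefore optimal. The hard instances have decoupled states, unit costs and a number of candidate inputs and outputs that is slightly superpolynomial in $n$.
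\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\bA\in\{\star,0\}^{n\times n}$, $\bB\in\{\star,0\}^{n\times m}$ and $\bC\in\{\star,0\}^{p\times n}$, with $n\geqslant2$, be the zero patterns of a system $\dot x=Ax+Bu$, $y=Cx$. The $\star$ entries are independent real parameters, and a property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space. Throughout, the feedback pattern $\bK$ is complete: any output may be fed to any input.

We call inputs and outputs \emph{devices}. Each device $d$ has a nonnegative integer cost $c(d)$. A \emph{selection} $L$ consists of a set $\I$ of inputs and a set $\J$ of outputs, and $c(L)$ is their total cost. We write $B_\I$ and $C_\J$ for the selected columns of $B$ and rows of $C$.

\begin{defn}\label{def:pi}
The number $\pi(L)$ of assignable poles of $L$ is the generic McMillan degree of $C_\J(\lambda I-A)^{-1}B_\I$. It is zero if $\I$ or $\J$ is empty. The number of structurally fixed modes (SFMs) of $L$ is $f(L)=n-\pi(L)$.
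\end{defn}

Generically, dynamic output feedback places $\pi(L)$ poles of the plant at will, and the other $f(L)$ poles, counted with multiplicity, cannot be moved \cite{Kai,WanDav}. Moothedath, Chaporkar and Belur \cite{MCB} approximate the cheapest selection with $f(L)=0$ within $O(\log n)$, and show that this order is optimal. A designer who cannot afford that selection faces one of the following two problems.

\begin{prob}\label{prob:min}
Given $(\bA,\bB,\bC)$, the costs and an integer $0\leqslant\kappa<n$, find a selection attaining
\[ c^\star=\min\{c(L): f(L)\leqslant\kappa\}. \]
\end{prob}

\begin{prob}\label{prob:max}
Given $(\bA,\bB,\bC)$, the costs and a budget $b\geqslant0$, find a selection attaining
\[ \pi^\star=\max\{\pi(L): c(L)\leqslant b\}. \]
\end{prob}

We call these \emph{partial pole placement} problems. Feasibility of Problem~\ref{prob:min} can be tested in polynomial time, and we assume it. The algorithm of \cite{MCB} treats accessibility from the inputs and sensability by the outputs as two unrelated set cover problems. This is no longer possible here. If the inputs reach half of the states and the outputs sense the other half, no pole is assignable. Our two main results determine the price of coordinating the two sides.

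\begin{thm}\label{th:upper}
For structured systems with a complete feedback pattern, there are deterministic algorithms, polynomial in the input size, that do the following.
\begin{itemize}
\item[i)] For Problem~\ref{prob:min}, find $L$ with $f(L)\leqslant\kappa$ and
\[ c(L)\leqslant O(\log n+\kappa^{1/4})\,c^\star. \]
\item[ii)] For Problem~\ref{prob:max} and any integer $t\geqslant1$, find $L$ with $c(L)\leqslant tb$ and
\[ \pi(L)\geqslant\Omega\big(\min\{1,(t^4/n)^{1/3}\}\big)\,\pi^\star. \]
\end{itemize}
The implied constants are absolute. With $t=1$, part~ii) is an $O(n^{1/3})$-approximation that respects the budget.
\end{thm}

The lower bound uses the randomized form of the Satisfiability Hypothesis of \cite{SH}. It follows from the randomized exponential time hypothesis, which we do not assume.

\begin{hyp}\label{hyp}
There is no $\delta>0$ for which a bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{O(N^{1-\delta})}$.
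\end{hyp}

\begin{thm}\label{th:lower}
Assume Hypothesis~\ref{hyp}, and fix $\eta>0$ and $a,a'\geqslant0$ with $4a+3a'<1$. No randomized polynomial time algorithm does either of the following for all large $n$.
\begin{itemize}
\item[i)] For Problem~\ref{prob:min}, find $L$ with $f(L)\leqslant\kappa$ and $c(L)\leqslant n^{a}c^\star$.
\item[ii)] For Problem~\ref{prob:max}, find $L$ with $c(L)\leqslant n^{a}b$ and $\pi(L)\geqslant n^{-a'}\pi^\star$.
\end{itemize}
This holds even if $\bA$ is diagonal, all costs are $1$ and $m+p\leqslant2^{(\log n)^{1+\eta}}$.
\end{thm}

Under Hypothesis~\ref{hyp}, the optimal exponents of $n$ for Problems~\ref{prob:min} and~\ref{prob:max} are thus $1/4$ and $1/3$. They are the two ends of the segment $4a+3a'=1$, every point of which is optimal. We do not claim optimality for instances in which $m+p$ is bounded by a fixed polynomial in $n$.

Section~\ref{sec:prelim} collects preliminaries and earlier work. Section~\ref{sec:split} solves two sub-problems, and Section~\ref{sec:main} combines them to prove Theorem~\ref{th:upper}. Section~\ref{sec:hard} proves Theorem~\ref{th:lower}. Section~\ref{sec:cases} treats special cases and Section~\ref{sec:conc} concludes.

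\section{Preliminaries, Existing Results and Related Work}\label{sec:prelim}
We first express $\pi(L)$ in graph terms and state the results that we use. We write $\log$ for the logarithm to base $2$.

\subsection{Preliminaries and Existing Results}
The state digraph $\D(\bA)$ has an edge $x_j\to x_i$ when $\bA_{ij}=\star$. The closed-loop digraph $\D(L)$ has in addition the selected devices, the edges $u_j\to x_i$ and $x_j\to y_i$ given by the $\star$ entries of $\bB_\I$ and $\bC_\J$, and an edge from every selected output to every selected input.

\begin{defn}
Let $S$ be a strongly connected component (SCC) of $\D(\bA)$. It is accessible from an input if that input actuates a state from which $S$ can be reached in $\D(\bA)$. It is sensable by an output if that output senses a state that can be reached from $S$ in $\D(\bA)$. A selection serves $S$ if $S$ is accessible from one of its inputs and sensable by one of its outputs.
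\end{defn}

Let $w(S)$ be the largest number of states of $S$ that can be covered by vertex-disjoint cycles of $\D(\bA)$. Let $h(L)$ be the sum of $w(S)$ over the SCCs served by $L$. Let $g(L)$ be the largest number of states that can be covered by vertex-disjoint cycles of $\D(L)$. Both $g$ and $h$ are nondecreasing under inclusion, and $g(\emptyset)=\sum_Sw(S)$.

\begin{prop}\label{prop:std}
a) \cite{Kai,WanDav} For a numerical system of order $n$ and McMillan degree $\mu$, the greatest common divisor of $\det(\lambda I-A-BKC)$ over all real $K$ has degree $n-\mu$. Its roots are the eigenvalues of $A$ that are uncontrollable or unobservable.

b) \cite{Hos,Mur} If every state of a structured system is accessible from some input, then generically no nonzero eigenvalue is uncontrollable. The dual statement holds for outputs.
\end{prop}

The next formula is a counting version of the two conditions for absence of SFMs in \cite{PSS}. It follows by standard arguments, which we include for completeness.

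\begin{prop}\label{prop:formula}
For every selection, $\pi(L)=h(L)+g(L)-g(\emptyset)$. Equivalently,
\begin{equation}\label{eq:f}
f(L)=\big(g(\emptyset)-h(L)\big)+\big(n-g(L)\big).
\end{equation}
\end{prop}
\begin{proof}
Let $X$ be the union of the served SCCs. All states on a walk from a selected input to a selected output lie in $X$. Hence deleting the other states leaves the transfer matrix unchanged, and in the remaining subsystem every state is accessible and sensable. By Proposition~\ref{prop:std}, the greatest common divisor of its closed-loop characteristic polynomials is generically $\lambda^{|X|-\pi(L)}$.

The closed-loop characteristic polynomial is the determinant of $\operatorname{diag}(\lambda I,I,I)$ minus the weighted adjacency matrix of the closed-loop digraph of the subsystem. Its coefficient of $\lambda^{|X|-j}$ is a signed sum of distinct monomials, one for each family of disjoint cycles covering exactly $j$ states. So $\pi(L)$ is the largest $j$ for which such a family exists.

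A cycle of $\D(L)$ through a device has all its states in $X$, and every other cycle lies in one SCC. Therefore $g(L)=\pi(L)+\sum_{S\not\subseteq X}w(S)=\pi(L)+g(\emptyset)-h(L)$.
\end{proof}

We also use the following two results.

\begin{prop}[\cite{KMN}]\label{prop:kmn}
Given sets with nonnegative costs and a budget, one can find in polynomial time a subfamily within the budget whose union has at least $1-1/\mathrm{e}>1/2$ times the largest possible size.
\end{prop}

\begin{prop}[\cite{BS,Din}]\label{prop:pcp}
There are a rational constant $\gamma\in(0,1)$ and a polynomial time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $\nu$ clauses, $N\leqslant\nu\leqslant N(\log N)^{O(1)}$, with the following property. A satisfiable formula has a satisfiable image. In the image of an unsatisfiable formula, every assignment violates at least $\gamma\nu$ clauses.
\end{prop}

\subsection{Related Work}
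Minimum cost removal of all SFMs is solved for irreducible systems in \cite{PKP} and approximated for general systems in \cite{MCB}. Selection of feedback links is studied in \cite{MCB2,JMC}. We keep from \cite{MCB} the plan of solving the cycle condition separately and taking a union. We know of no earlier approximation results for Problem~\ref{prob:min} with $\kappa>0$, or for Problem~\ref{prob:max}, on general structured systems.

When all states are decoupled, $\pi$ counts the elements covered by both of two set families. This objective occurs in co-exposure maximization in social networks, where it is approached through a submodular lower bound \cite{TAG}. The related partial set multi-cover problem on $n$ elements has an $\tilde O(\sqrt n)$-approximation \cite{RZTD}. If moreover each state has one input and one output, our problems become the bipartite smallest $k$-edge subgraph and densest $k$-subgraph problems \cite{CDK,BCCFV}. The hardness known for densest $k$-subgraph under the Satisfiability Hypothesis is subpolynomial (see \cite[Sec.~5]{SH}), so it does not give a positive exponent here. The degree split in Lemma~\ref{lem:star} and the rounding in Lemma~\ref{lem:lp} follow familiar ideas from directed Steiner network and label cover algorithms \cite{CEGS,CHK}.

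The closest work to our lower bound is that of Dinur and Manurangsi \cite{DM}. They prove $k^{1-o(1)}$ hardness for binary constraint satisfaction with $k$ variables, and we use their construction of labels from random sets of clauses. Their agreement theorem concerns one label per variable. With $t$ labels per variable, sampling one label from each list loses a factor $t^2$, which would limit our cost gap to $\sqrt k$. Lemma~\ref{lem:sparse} loses only a factor $t$. The square root was previously avoided under an average-case hypothesis on planted cliques \cite{MRS}. The proof of the lemma is in the spirit of work on short subdivisions in sparse graphs \cite{KP,Jia}.

The contributions of this paper are:\\
\noindent$\bullet$ approximation algorithms for both partial pole placement problems, covering both kinds of fixed modes in \eqref{eq:f};\\
\noindent$\bullet$ an agreement lemma for arbitrary lists of labels, and a hashing step that keeps the number of states small;\\
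\noindent$\bullet$ as a consequence, conditional lower bounds that match the algorithms in the exponent along the whole trade-off between cost and number of poles.

\section{Sub-problems of Partial Pole Placement}\label{sec:split}
The two terms of \eqref{eq:f} give two sub-problems:\\
\noindent$\bullet$ the partial disjoint cycle problem, which is to make $g$ large;\\
\noindent$\bullet$ the joint accessibility and sensability problem, which is to make $h$ large.

In this section the costs are nonnegative rationals and \emph{every device costs at most $1$}. Section~\ref{sec:main} arranges this by deleting devices and rescaling.

\subsection{Solving the Partial Disjoint Cycle Problem}
Since only some of the states need to be covered, we obtain a circulation problem with one side constraint. Completeness of $\bK$ lets us place all costs at a single node, which makes rounding cheap.

\begin{lem}\label{lem:cycle}
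The value $g(L)$ is computable in polynomial time. Moreover, given $\Gamma$ such that some selection of cost at most $1$ has $g\geqslant\Gamma$, one can find in polynomial time a selection $L$ with $c(L)\leqslant3$ and $g(L)\geqslant\Gamma$.
\end{lem}
\begin{proof}
Start from the closed-loop digraph with all devices. Replace each state $x$ by a \emph{state edge} $x^-\to x^+$, with the former incoming edges entering $x^-$ and the former outgoing edges leaving $x^+$. Replace the feedback edges by a node $o$, an edge $o\to u$ of cost $c(u)$ for each input, and an edge $y\to o$ of cost $c(y)$ for each output. All other edges are free, and all capacities are $1$. The \emph{value} of a circulation is its total flow on state edges.

An integral circulation describes vertex-disjoint state cycles and input-output paths. Each path can be closed by a feedback edge, because $\bK$ is complete. Conversely, disjoint cycles of $\D(L)$ give a circulation when their feedback edges are routed through $o$. Circulation polytopes are integral, so $g(L)$ is the largest value of a fractional circulation using only devices of $L$. This proves the first claim.

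Now minimize cost over circulations of value at least $\Gamma$, and take an optimal vertex of this linear program. Its cost is at most $1$. Regard the edges with fractional flow as an undirected multigraph. By flow conservation it has no node of degree one. Its cycle space has dimension at most one. Otherwise it would support a nonzero signed circulation of value zero, a small multiple of which could be both added and subtracted, and the solution would not be a vertex.

The fractional edges therefore form at most one cycle, and at most two of them meet $o$. Let $L$ consist of the devices with positive flow. Then $c(L)\leqslant1+2$ and $g(L)\geqslant\Gamma$.
\end{proof}

By Proposition~\ref{prop:formula}, $\pi(L)$ is also computable in polynomial time.

\subsection{Solving the Joint Accessibility and Sensability Problem}
Create $w(S)$ \emph{items} for each SCC $S$. There are $g(\emptyset)\leqslant n$ items in all. For an item $e$ of $S$, let $\In(e)$ be the inputs from which $S$ is accessible and $\Out(e)$ the outputs by which it is sensable. A selection serves $e$ if it meets both sets. Thus $h(L)$ is the number of served items.

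For the rest of this section we are given a set $E$ of items and integers $M,t\geqslant1$, with the promise that
\begin{equation}\label{eq:promise}
\text{some $L^\star$ with $c(L^\star)\leqslant1$ serves $M$ or more items of $E$.}
\end{equation}
Let $h_E(L)$ be the number of items of $E$ served by $L$. We give one procedure for small $M$ and one for large $M$.

\begin{lem}\label{lem:star}
Under \eqref{eq:promise}, one can find in polynomial time $L$ with $c(L)\leqslant t+1$ and $h_E(L)\geqslant\min\{M/2,\,t\sqrt M/9\}$.
\end{lem}
\begin{proof}
A \emph{star} consists of one device, its center, and any number of devices of the opposite kind. Starting from the empty selection, we add stars one at a time.

Suppose the current selection serves fewer than $M/2$ items of $E$, and call the other items of $E$ \emph{new}. Then $L^\star$ serves at least $M'=\lceil M/2\rceil$ new items. To each of $M'$ such items assign an input-output pair of $L^\star$ that serves it. Call an input \emph{heavy} if it is assigned to at least $\sqrt{M'}$ items, and \emph{light} otherwise.

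For each heavy input, form a star with all outputs of $L^\star$. There are at most $\sqrt{M'}$ of these stars, each of cost at most $1$. For each output of $L^\star$, form a star with the light inputs paired with it. Each device occurs in at most $\sqrt{M'}$ stars of this second kind, so their total cost is also at most $\sqrt{M'}$. Each of the $M'$ items is served by one of the stars. Hence some star has cost $c_0\leqslant1$ and serves $n_0\geqslant\max\{1,c_0\sqrt{M'}/2\}$ new items.

Once a center is fixed, choosing the other devices is a maximum coverage problem. Apply Proposition~\ref{prop:kmn} for each center and each total budget $b_0\in\{1/n,2/n,\ldots,1\}$. The least $b_0\geqslant c_0$ satisfies $b_0\sqrt{M'}\leqslant2n_0+1\leqslant3n_0$. For this budget and the right center, we obtain at least $n_0/2\geqslant b_0\sqrt{M'}/6\geqslant b_0\sqrt M/9$ new items. So we find a star of some cost $c_1\leqslant1$ that serves at least $\max\{1,c_1\sqrt M/9\}$ new items, and we add it.

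Stop when $M/2$ items are served or the costs of the added stars sum to at least $t$. This takes at most $n$ steps, and the stated bounds follow.
\end{proof}

\begin{lem}\label{lem:lp}
Under \eqref{eq:promise}, one can find in deterministic polynomial time $L$ with $c(L)\leqslant6t$ and $h_E(L)\geqslant\frac{M}{32}\min\{1,t^2M/|E|\}$.
\end{lem}
\begin{proof}
By \eqref{eq:promise}, linear programming finds numbers $\xi_d,z_e\in[0,1]$ with $\sum_dc(d)\xi_d\leqslant1$, $\sum_{e\in E}z_e\geqslant M$ and
\[ z_e\leqslant\sum_{d\in\In(e)}\xi_d,\qquad z_e\leqslant\sum_{d\in\Out(e)}\xi_d\qquad(e\in E). \]
Put each device in $L$ independently with probability $\min\{1,t\xi_d\}$. Then $L$ meets $\In(e)$ with probability at least $1-\exp(-tz_e)\geqslant\frac12\min\{1,tz_e\}$. The same holds independently for $\Out(e)$. So $e$ is served with probability at least $\frac14\min\{1,t^2z_e^2\}$.

The items with $z_e\geqslant M/(2|E|)$ contribute at least $M/2$ to $\sum_ez_e$. Each of them has $\min\{1,t^2z_e^2\}\geqslant\frac{z_e}{2}\min\{1,t^2M/|E|\}$. Consequently
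\[ \Ex\,h_E(L)\geqslant\tfrac{M}{16}\min\{1,t^2M/|E|\}. \]

We must ensure that this expectation does not come only from expensive outcomes. Order the devices, and condition on which is the first selected member of $\In(e)$ and which is the first of $\Out(e)$. These two devices cost at most $2$. Every other device is either excluded or keeps its original distribution. Hence $\Ex[c(L)\mid e\text{ is served}]\leqslant t+2\leqslant3t$. Summing over $e$ shows that
\[ Z=h_E(L)\Big(1-\frac{c(L)}{6t}\Big) \]
satisfies $\Ex Z\geqslant\frac12\Ex\,h_E(L)>0$.

The variable $Z$ is a linear combination of the indicators of the events ``$e$ is served'' and ``$e$ is served and $d\in L$''. Their probabilities are explicit under any product distribution. Fixing the devices one by one without decreasing the conditional expectation therefore gives an outcome with $Z\geqslant\Ex Z$. For this outcome $c(L)<6t$ and $h_E(L)\geqslant Z$.
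\end{proof}

Taking the better of the two selections gives the following.

\begin{cor}\label{cor:joint}
Under \eqref{eq:promise}, one can find in deterministic polynomial time $L$ with $c(L)\leqslant6t$ and
\[ h_E(L)\geqslant\frac{M}{32}\min\Big\{1,\max\Big\{\frac{t}{\sqrt M},\frac{t^2M}{|E|}\Big\}\Big\}. \]
\end{cor}

\section{Approximating Input-Output Selection for Partial Pole Placement}\label{sec:main}
Algorithm~\ref{alg:min} treats Problem~\ref{prob:min}. It guesses the optimal cost up to a factor $2$, and the number $\kappa_1$ of items that an optimal selection leaves unserved. It then deals with the two terms of \eqref{eq:f} in turn. A guess is abandoned as soon as a subroutine fails to meet its guarantee.

\begin{algorithm}[t]
\caption{Selection with at most $\kappa$ fixed modes}\label{alg:min}
\textbf{Input:} $(\bA,\bB,\bC)$, costs $c$, tolerance $\kappa$\\
\textbf{Output:} A selection $L$ with $f(L)\leqslant\kappa$
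\begin{algorithmic}[1]
\State If the devices of cost $0$ are feasible, return them
\For{each power of two $1\leqslant b\leqslant2\sum_dc(d)$ and each $\kappa_1\in\{0,\ldots,\kappa\}$}
\State Keep the devices of cost at most $b$; divide costs by $b$
\State Obtain $L$ from Lemma~\ref{lem:cycle} with $\Gamma=n-\kappa+\kappa_1$\label{st:cycle}
\While{the set $E$ of unserved items has $|E|>\kappa_1$}\label{st:while}
\State $M\gets|E|-\kappa_1$
\State $t\gets\big\lceil\min\{\sqrt M,\sqrt{|E|/M}\}\big\rceil$
\State Add to $L$ the selection given by Corollary~\ref{cor:joint}
\EndWhile
\EndFor
\State Return the completed selection of least original cost
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
i) By \eqref{eq:f}, every completed run has $f(L)\leqslant\kappa_1+(\kappa-\kappa_1)=\kappa$. Suppose $c^\star>0$, and let $L^\star$ be optimal. Consider the run with $c^\star\leqslant b<2c^\star$ and $\kappa_1=g(\emptyset)-h(L^\star)$. By \eqref{eq:f}, $g(L^\star)\geqslant n-\kappa+\kappa_1$. So Step~\ref{st:cycle} succeeds, at original cost at most $3b$.

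In each iteration of Step~\ref{st:while}, $L^\star$ misses at most $\kappa_1$ items of $E$, so \eqref{eq:promise} holds. By the choice of $t$, the iteration serves at least $M/32$ further items at cost at most $6tb$. The successive values $M_1,M_2,\ldots$ of $M$ thus satisfy $M_{j+1}\leqslant\frac{31}{32}M_j$, and there are $O(\log n)$ iterations. Since $|E|\leqslant M+\kappa$, the corresponding values of $t$ satisfy
\begin{equation}\label{eq:t}
t_j\leqslant2+\min\big\{\sqrt{M_j},\sqrt{\kappa/M_j}\big\}.
\end{equation}
Sum $\sqrt{M_j}$ over the iterations with $M_j\leqslant\sqrt\kappa$, and $\sqrt{\kappa/M_j}$ over the others. Each sum is dominated by a geometric series with largest term $\kappa^{1/4}$ and ratio $\sqrt{31/32}$. Hence $\sum_jt_j=O(\log n+\kappa^{1/4})$, which proves the cost bound. There are polynomially many guesses, and each takes polynomial time.

ii) We may assume $\pi^\star>0$. Let $L^\star=(\I^\star,\J^\star)$ be optimal. To meet the budget exactly we scale the two sides separately. Let $u$ be a most expensive input of $\I^\star$. There is a number $b_U=2^jc(u)$, with $j$ an integer and $0\leqslant j\leqslant\log m$, such that $b_U\leqslant c(\I^\star)\leqslant2b_U$. Define $b_Y$ likewise for $\J^\star$. We try all of the polynomially many pairs of this form with $b_U+b_Y\leqslant b$, and all values of $\Gamma=g(L^\star)$ and $M=h(L^\star)$. Consider the correct guess.

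Delete the inputs that cost more than $b_U$ and the outputs that cost more than $b_Y$. Define new costs $c'$ by dividing input costs by $4b_U$ and output costs by $4b_Y$, with $0/0=0$. Every device now has $c'\leqslant1/4$, and $c'(L^\star)\leqslant1$.

Let $L_0$ be the union of the selection from Lemma~\ref{lem:cycle} and, if $M>0$, the selection from Corollary~\ref{cor:joint} for the set $E$ of all items. Then $c'(L_0)\leqslant9t$. For $M>0$ we have
\[ \max\Big\{\frac t{\sqrt M},\frac{t^2M}{|E|}\Big\}\geqslant\Big(\frac t{\sqrt M}\Big)^{2/3}\Big(\frac{t^2M}n\Big)^{1/3}=\Big(\frac{t^4}n\Big)^{1/3}. \]
With $\rho=\min\{1,(t^4/n)^{1/3}\}$, Proposition~\ref{prop:formula} gives
\[ \pi(L_0)\geqslant\rho M/32+\Gamma-g(\emptyset)\geqslant\rho\,\pi^\star/32. \]

Pack the inputs of $L_0$ into groups of $c'$-cost at most $t/4$, opening a new group only when the next input does not fit. Two consecutive groups cost more than $t/4$ together, so there are at most $72$ groups. Do the same for the outputs. An input group together with an output group has original cost at most $t(b_U+b_Y)\leqslant tb$.

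The transfer matrix of $L_0$ is the sum of the blocks belonging to these pairs of groups, each padded with zeros. The McMillan degree is the rank of the Hankel matrix, so it is subadditive. Some pair of groups therefore has $\pi\geqslant\pi(L_0)/72^2$. We return the best pair over all guesses.
\end{proof}

\section{Inapproximability of Partial Pole Placement}\label{sec:hard}
We construct a system with $k^2q$ decoupled states from a formula. If the formula is satisfiable, $2k$ devices make $k^2$ poles assignable. If it is not, a selection of at most $k^2$ devices gains only about $|L|+|L|^2/q$ poles, up to a factor $k^\varepsilon$.

\subsection{The Reduction}
Fix a rational $\varepsilon\in(0,1)$ and put $\theta=\varepsilon/4$. Choose an integer $r\geqslant1$ with $2(1+\theta)^{-r}\leqslant\varepsilon/40$, put $\ell=2r$, and fix a rational $\delta$ with $0<\delta<1/(\ell+2)$. These are constants.

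Let $\Phi$ be a formula with $\nu$ clauses produced by Proposition~\ref{prop:pcp}. Asymptotic statements refer to $\nu\to\infty$. Let $\alpha$ be the integer power of two in $(\nu^{-\delta}/2,\nu^{-\delta}]$, and set
\begin{gather*}
s=\lceil8/(\alpha\gamma)\rceil,\qquad\beta=\gamma/s^2,\qquad R=\lceil4/(\alpha^\ell\beta)\rceil,\\
k=2^{\lfloor\alpha^\ell\beta\nu/(4\ell)\rfloor}.
\end{gather*}
Then
\begin{equation}\label{eq:sizes}
s,R\leqslant\nu^{O(1)},\qquad\log k=\Theta\big(\nu^{1-(\ell+2)\delta}\big).
\end{equation}
In particular, any fixed positive power of $k$ eventually exceeds any polynomial in $\nu$.

Algorithm~\ref{alg:red} gives the construction. Its parameter $q\leqslant k^2$ is a power of two. The numbers $1,\ldots,2k$ are called \emph{colors}. For an assignment $\sigma$, we write $\sigma|_{ij}$ for its restriction to $V_i\cap V_j$.

\begin{algorithm}[t]
\caption{Reducing gap satisfiability to partial pole placement}\label{alg:red}
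\textbf{Input:} The formula $\Phi$ and the parameter $q$\\
\textbf{Output:} A structured system with unit costs
\begin{algorithmic}[1]
\State For each color $i$, form a set $T_i$ by taking each clause independently with probability $\alpha$
\State Abort if $|T_i|>2\alpha\nu$ for some $i$
\State Let $V_i$ be the set of variables occurring in $T_i$
\State A \emph{label of color $i$} is a pair $(i,\sigma)$, where $\sigma\in\{0,1\}^{V_i}$ satisfies all clauses of $T_i$
\State Let the labels of colors $1,\ldots,k$ be the inputs and the other labels the outputs
\State For $i\leqslant k<j$, choose independently a uniformly random function $\varphi_{ij}:\{0,1\}^{V_i\cap V_j}\to\{1,\ldots,q\}$
\State Create states $x_{ijz}$ for $i\leqslant k<j$ and $1\leqslant z\leqslant q$; let $\bA$ have $\star$ exactly on its diagonal
\State Input $(i,\sigma)$ actuates $x_{ijz}$ with $z=\varphi_{ij}(\sigma|_{ij})$, for all $j>k$
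\State Output $(j,\sigma)$ senses $x_{ijz}$ with $z=\varphi_{ij}(\sigma|_{ij})$, for all $i\leqslant k$
\end{algorithmic}
\end{algorithm}

The system has $n=k^2q$ states and $m+p\leqslant2k\cdot2^{6\alpha\nu}$ devices, and is built in time $2^{O(\alpha\nu)}$. By Proposition~\ref{prop:formula}, $\pi(L)$ is the number of states that $L$ both actuates and senses.

\begin{lem}\label{lem:sets}
With probability $1-o(1)$, Algorithm~\ref{alg:red} does not abort and the following hold.
\begin{itemize}
\item[a)] For any $s$ distinct colors, fewer than $\gamma\nu/2$ clauses lie outside the union of their sets $T_i$.
\item[b)] For any pairwise disjoint nonempty sets $Q_1,\ldots,Q_R$ of at most $\ell$ colors each, fewer than $\beta\nu$ clauses lie outside $\bigcup_{j=1}^R\bigcap_{i\in Q_j}T_i$.
\end{itemize}
\end{lem}
\begin{proof}
By the Chernoff bound, the probability of aborting is at most $2k\exp(-\alpha\nu/3)=o(1)$.

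For b), fix the sets $Q_j$ and a set of at least $\beta\nu$ clauses. All these clauses lie outside the union with probability at most $\exp(-\alpha^\ell\beta\nu R)$. There are at most $2^\nu(2k+1)^{\ell R}$ choices. Since $\ell\ln(2k+1)\leqslant2\ell\log k\leqslant\alpha^\ell\beta\nu/2$, the failure probability is at most
\[ 2^\nu\exp(-\alpha^\ell\beta\nu R/2)\leqslant2^\nu\exp(-2\nu). \]
Part a) is the same calculation with $(1,\gamma/2,s)$ in place of $(\ell,\beta,R)$. It applies because $\ln(2k+1)\leqslant\alpha\gamma\nu/4$ and $s\geqslant8/(\alpha\gamma)$.
\end{proof}

\subsection{Bounding Agreement Among Labels}
Two labels are \emph{compatible} if they agree on all variables on which both are defined. The next lemma is the main step. It places no restriction on how the labels are distributed over the colors.

\begin{lem}\label{lem:sparse}
Suppose that every assignment violates at least $\gamma\nu$ clauses of $\Phi$, that a) and b) of Lemma~\ref{lem:sets} hold, and that $\nu$ is large. Let $G$ be a simple graph on a set $L$ of at most $k^2$ labels. Suppose that adjacent labels are compatible and that no vertex has two neighbors of the same color. Then $G$ has at most $k^\varepsilon|L|$ edges.
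\end{lem}
\begin{proof}
For labels $v,v'$, let $Y(v,v')$ be the set of clauses containing a variable on which $v$ and $v'$ are both defined and differ. Call the pair \emph{far} if $|Y(v,v')|\geqslant\beta\nu$. We show that far pairs are plentiful and cannot be joined by many short walks, whereas too many edges would produce such walks.

\emph{Step 1: any $s$ labels of distinct colors include a far pair.}
Suppose not. Give each variable a value assigned to it by one of the $s$ labels, and an arbitrary value if there is none. Consider a clause of $T_i$, where $i$ is the color of one of these labels $v$. If it lies in none of the sets $Y(v,v')$ for the other labels $v'$, then our assignment agrees with $v$ on it and so satisfies it. By a), the number of violated clauses is less than $\gamma\nu/2+\binom s2\beta\nu\leqslant\gamma\nu$, a contradiction.

\emph{Step 2: a far pair is not joined in $G$ by $R$ walks whose sets of interior colors are nonempty, pairwise disjoint and of size at most $\ell$.}
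Suppose that a far pair $v,v'$ is so joined. By b), some clause of $Y(v,v')$ belongs to $T_i$ for every interior color $i$ of one of the walks. Take a variable of this clause on which $v$ and $v'$ differ. Every label on the walk is defined on this variable, and consecutive labels agree on it. This is a contradiction.

\emph{Step 3: an expanding subgraph.}
Suppose now that $G$ has more than $k^\varepsilon|L|$ edges. Write $e(Z)$ for the number of edges inside a vertex set $Z$. Let $H$ be induced by a nonempty set $Z$ that maximizes $e(Z)/|Z|^{1+\theta}$. Say $H$ has $n_H$ vertices and $dn_H$ edges. Then
\[ d\geqslant e(L)/|L|^{1+\theta}>k^{\varepsilon-2\theta}=k^{\varepsilon/2}, \]
and every set $Z$ of vertices of $H$ satisfies
\begin{equation}\label{eq:sse}
e(Z)\leqslant(|Z|/n_H)^{1+\theta}\,dn_H.
\end{equation}
Applying \eqref{eq:sse} to the complement of a vertex shows that all degrees in $H$ are at least $d$.

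Let $F$ be any set of at most $d/2$ forbidden colors, and let $v$ be any vertex of $H$. Put $N_0(v)=\{v\}$. Obtain $N_{j+1}(v)$ from $N_j(v)$ by adding all its neighbors in $H$ whose colors are outside $F$. The neighbors of a vertex have distinct colors, so each vertex of $N_j(v)$ has at least $d/2$ neighbors in $N_{j+1}(v)$. Hence $e(N_{j+1}(v))\geqslant|N_j(v)|d/4$.

With $\rho_j=|N_j(v)|/n_H$, inequality \eqref{eq:sse} gives $\rho_{j+1}^{1+\theta}\geqslant\rho_j/4$. Since $\rho_0\geqslant k^{-2}$, iteration yields
\begin{equation}\label{eq:ball}
\rho_r\geqslant4^{-1/\theta}\,k^{-2(1+\theta)^{-r}}\geqslant k^{-\varepsilon/20}
\end{equation}
for large $\nu$.

\emph{Step 4: joining many pairs with fresh colors.}
Let $\tau=\lceil k^{\varepsilon/5}\rceil$, and let $U$ consist of $\tau$ neighbors in $H$ of one vertex. Their colors are distinct. Start with $F$ equal to this set of colors, and perform $\tau$ rounds.

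In round $j$, form the sets $N_r(v)$, $v\in U$, for the current $F$. By \eqref{eq:ball} and averaging, there are a vertex $z_j$ and a set $U_j\subseteq U$ with
\[ |U_j|\geqslant k^{-\varepsilon/20}\tau\geqslant s\geqslant2 \]
such that $z_j\in N_r(v)$ for all $v\in U_j$. Since $z_j$ differs from at least one such $v$, its color is outside $F$. For each $v\in U_j$, choose a path of length at most $r$ from $v$ to $z_j$ on which only $v$ has a forbidden color. At the end of the round, add the colors on these paths to $F$. Throughout, $|F|\leqslant\tau+r\tau^2\leqslant d/2$ for large $\nu$, so \eqref{eq:ball} applies in every round.

Any two members of $U_j$ are joined through $z_j$ by a walk with between $1$ and $\ell$ interior vertices. The colors of these vertices all entered $F$ in round $j$. By Step~2, a far pair is therefore contained in fewer than $R$ of the sets $U_j$.

On the other hand, by Step~1 and averaging over $s$-element subsets, $U_j$ contains at least
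\[ \binom{|U_j|}2\Big/\binom s2\geqslant\frac{|U_j|^2}{s^2}\geqslant\frac{k^{-\varepsilon/10}\tau^2}{s^2} \]
far pairs. Summing over the rounds gives $k^{-\varepsilon/10}\tau^3/s^2\leqslant R\tau^2$, and hence $k^{\varepsilon/10}\leqslant Rs^2$. This contradicts \eqref{eq:sizes}.
\end{proof}

\subsection{Bounding the Number of Assignable Poles}
It remains to show that the functions $\varphi_{ij}$ create few accidental agreements, for all selections at once.

\begin{lem}\label{lem:gap}
With probability $1-o(1)$, Algorithm~\ref{alg:red} produces a system with the following properties.
\begin{itemize}
\item[a)] If $\Phi$ is satisfiable, some selection of $2k$ devices has $\pi=k^2$.
\item[b)] If every assignment violates at least $\gamma\nu$ clauses, then every selection of at most $k^2$ devices satisfies
\begin{equation}\label{eq:sound}
\pi(L)\leqslant2k^\varepsilon|L|+2|L|^2/q.
\end{equation}
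\end{itemize}
\end{lem}
\begin{proof}
Fix sets $T_i$ as in Lemma~\ref{lem:sets}. For a), select the restrictions of a satisfying assignment to $V_1,\ldots,V_{2k}$. For each pair $i\leqslant k<j$, exactly one state $x_{ijz}$ is both actuated and sensed.

For b), fix a nonempty $L$ with $|L|\leqslant k^2$. Let $\U_{ij}$ be the set of restrictions $\sigma|_{ij}$ of the selected inputs of color $i$. Define $\Y_{ij}$ in the same way from the selected outputs of color $j$. Let $X_L$ count the triples $(i,j,\omega)$ with $\omega\in\Y_{ij}\setminus\U_{ij}$ and $\varphi_{ij}(\omega)\in\varphi_{ij}(\U_{ij})$. Then
\begin{align}
\pi(L)&=\sum_{i,j}|\varphi_{ij}(\U_{ij})\cap\varphi_{ij}(\Y_{ij})|\nonumber\\
&\leqslant\sum_{i,j}|\U_{ij}\cap\Y_{ij}|+X_L.\label{eq:split}
\end{align}

For each triple $(i,j,\omega)$ with $\omega\in\U_{ij}\cap\Y_{ij}$, choose one selected input of color $i$ and one selected output of color $j$ that restrict to $\omega$, and join them by an edge. These labels are compatible. An endpoint of an edge and the color of its other endpoint determine the triple. So the edges are distinct, and no vertex has two neighbors of the same color. By Lemma~\ref{lem:sparse}, the sum in \eqref{eq:split} is at most $k^\varepsilon|L|$.

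Now condition on the values of every $\varphi_{ij}$ on $\U_{ij}$. Then $X_L$ is a sum of independent indicators, with mean at most
\[ \sum_{i,j}|\U_{ij}||\Y_{ij}|/q\leqslant|\I||\J|/q\leqslant|L|^2/(4q). \]
By the Chernoff bound, $\Pr[X_L\geqslant y]\leqslant2^{-y}$ whenever $y$ is at least six times the mean. Hence
\[ \Pr\big[X_L\geqslant k^\varepsilon|L|+2|L|^2/q\big]\leqslant2^{-k^\varepsilon|L|}. \]
There are at most $(m+p)^j$ selections of size $j$. The probability that this event occurs for some $L$ is therefore at most $\sum_{j\geqslant1}\big((m+p)2^{-k^\varepsilon}\big)^j$. This is $o(1)$, because $\log(m+p)=O(\nu)=o(k^\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By increasing $a$ and $a'$ slightly, we may take them to be rational. Choose $\varepsilon$ with $0<\varepsilon<(1-4a)/3-a'$. This fixes $\ell$. Then choose $\delta$ so small that $(1+\eta)(1-(\ell+2)\delta)>1$. By \eqref{eq:sizes} and $n\geqslant k$, we have $\log(m+p)=O(\nu)\leqslant(\log n)^{1+\eta}$ for large $\nu$.

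Let $q$ be the least power of two that is at least $k^{(1+2a)/(1-a)}$. Since $n=k^2q$,
\[ k=\Theta(n^{(1-a)/3}),\quad q=\Theta(kn^a),\quad n^a=\Theta(k^{3a/(1-a)}). \]
As $a<1/4$, both $q\leqslant k^2$ and $2kn^a\leqslant k^2$ hold for large $\nu$.

Given a 3-CNF formula with $N$ clauses, apply Proposition~\ref{prop:pcp} and Algorithm~\ref{alg:red}. Set $b=2k$ and $\kappa=n-k^2$. Lemma~\ref{lem:gap} holds with probability $1-o(1)$. If the formula is satisfiable, then $\pi^\star\geqslant k^2$ and $c^\star\leqslant2k$. If it is not, then by \eqref{eq:sound} every selection of cost at most $2kn^a$ has
\[ \pi(L)=O(k^{1+\varepsilon}n^a)=k^2\cdot O\big(n^{\varepsilon-(1-4a)/3}\big)<k^2n^{-a'}. \]

In the satisfiable case, an algorithm as in i) or ii) returns a selection with cost at most $2kn^a$ and $\pi\geqslant k^2n^{-a'}$. In the unsatisfiable case no such selection exists. We run the algorithm for its polynomial time bound, and accept exactly when it returns such a selection. This decides satisfiability with bounded error in time
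\[ 2^{O(\alpha\nu)}=2^{O(\nu^{1-\delta})}\leqslant2^{O(N^{1-\delta/2})}, \]
contrary to Hypothesis~\ref{hyp}.
\end{proof}

\section{Special Cases}\label{sec:cases}
We now examine Problem~\ref{prob:min} under some restrictions and one relaxation.

\subsection{Systems with Few Tolerated Fixed Modes}
By Theorem~\ref{th:upper}, the $O(\log n)$ ratio of \cite{MCB} persists for all $\kappa=O(\log^4n)$. The exponent of $\kappa$ remains optimal even when almost all poles must be placed.

\begin{cor}
Assume Hypothesis~\ref{hyp}, and fix $\zeta\in(0,1)$ and $0\leqslant a<1/4$. Problem~\ref{prob:min} has no polynomial time $(1+\kappa)^a$-approximation on instances with $\kappa\leqslant n^\zeta$.
\end{cor}
\begin{proof}
Take the instance in the proof of Theorem~\ref{th:lower} for an exponent $a_1\in(a,1/4)$ and $a'=0$. Say it has $n_0$ states, so that $\kappa=n_0-k^2$. Add states that have only self-loops until there are at least $n_0^{1/\zeta}$ states. Attach all added states to one new input and one new output of unit cost.

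In the satisfiable case, $c^\star\leqslant2k+2$. Any feasible selection must still serve $k^2$ of the old states, which in the unsatisfiable case costs more than $2kn_0^{a_1}$. Since $1+\kappa\leqslant n_0$, the claim follows.
\end{proof}

\subsection{Systems with a Soft Tolerance}
The polynomial factor disappears if the tolerance may be exceeded by a fixed fraction.

\begin{cor}
For every rational $\xi\in(0,1]$, one can find in polynomial time $L$ with $f(L)\leqslant(1+\xi)\kappa$ and $c(L)\leqslant O(\log n+\xi^{-1/2})\,c^\star$.
\end{cor}
\begin{proof}
Leave the loop in Step~\ref{st:while} of Algorithm~\ref{alg:min} as soon as $|E|-\kappa_1\leqslant\xi\kappa$. The bound on $f$ follows from \eqref{eq:f}. Every executed iteration has $\sqrt{\kappa/M_j}\leqslant\xi^{-1/2}$. Summing \eqref{eq:t} as before gives the cost bound.
\end{proof}

\subsection{Irreducible Systems}
\begin{cor}
If $\D(\bA)$ is strongly connected, Problem~\ref{prob:min} has a polynomial time $7$-approximation.
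\end{cor}
\begin{proof}
Since $\kappa<n$, an optimal selection has a nonzero transfer matrix and so serves the only SCC. Thus $\kappa_1=0$, and the cheapest input-output pair serving this SCC costs at most $c^\star$. Add this pair in place of the loop in Algorithm~\ref{alg:min}. The total cost is at most $3b+c^\star\leqslant7c^\star$.
\end{proof}

\subsection{Systems with Decoupled States}
Suppose $\bA$ has $\star$ exactly on its diagonal, and let $\Delta$ be the largest number of states attached to one device. In the notation of \cite{MCB}, $\Delta=\max\{\mu_{\max},\eta_{\max}\}$, and the ratio obtained there for $\kappa=0$ is logarithmic in $\Delta$. For general $\kappa$ the dependence is essentially linear.

\begin{cor}
For such systems, Problem~\ref{prob:min} has a polynomial time $\Delta$-approximation. Under Hypothesis~\ref{hyp}, it has no polynomial time $O(\Delta^{1-\varepsilon})$-approximation for any fixed $\varepsilon>0$.
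\end{cor}
\begin{proof}
Price each state at the cost of the cheapest input-output pair serving it, and select these pairs for the $n-\kappa$ cheapest states. An optimal selection serves at least $n-\kappa$ states, and each of its devices is attached to at most $\Delta$ of them. The prices of these states therefore sum to at most $\Delta c^\star$.

For the lower bound, the systems of Algorithm~\ref{alg:red} have $\Delta=k$. Their cost gap is $n^a=\Theta(k^{3a/(1-a)})$, and this exponent tends to $1$ as $a$ tends to $1/4$.
\end{proof}

\section{Conclusion}\label{sec:conc}
With a complete feedback pattern, placing all poles of a structured system at minimum cost is as hard to approximate as set cover. Placing only some of them forces the inputs and outputs to agree on which poles these are. We obtained ratio $O(\log n+\kappa^{1/4})$ for leaving at most $\kappa$ fixed modes, and ratio $O(n^{1/3})$ for the budgeted problem. Under Hypothesis~\ref{hyp}, both exponents and the whole trade-off between them are optimal when the number of candidate devices is unrestricted. The optimal exponents for $m+p=O(n)$, a case that contains the bipartite densest $k$-subgraph problem, are not determined here.

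\end{document}
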